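# Majority, Minority, or Coin Flip: Branch Selection in Reward Learning with Signed Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward learned jointly with signed expert trusts is determined only up to a global sign, so the optimizer decides whether the agent learns the intended behavior or its opposite. TriTrust-PBRL (TTP) relies on a reliable majority to make this decision. Yet its reported experiments with large random initializations follow the *minority* far more often than chance. We explain how this happens. Let $\eta$ and $\epsilon$ be the reward and trust step sizes, and let $a_0$ be the initial trust. For linear rewards and slowly updated trust, population TTP converges to the majority's reward when $a_0\gtrsim\sqrt{\epsilon/\eta}$. From an overconfident initial reward, it converges to the minority's reward when $a_0\lesssim\sqrt{\epsilon\eta}$. Both scales are sharp: with identical experts, the two signs are asymptotically equally likely throughout the window between them, also for nonlinear rewards. The cause is the detached normalization of trust, which turns gradient descent into Boole's map $x\mapsto x-1/x$. In the window, deterministic training has a random small-step limit, in which the sign of trust is the sign of a skew Brownian motion whose skewness depends on the current reward.

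## 1 Introduction

Preference-based reinforcement learning fits a reward to comparisons between trajectories. When several experts supply the comparisons, some may be uninformative and some systematically reversed. TTP (Hosseini et al., 2026) gives each expert a signed trust, so that reversed feedback can be inverted and used. Negating the reward and all trusts leaves the likelihood unchanged. The choice between these two *branches* is therefore made by the training dynamics.

Hosseini et al. argue that a reliable majority selects the correct branch when the reward starts at zero. They attribute failures from a random initial reward to its arbitrary direction. A choice made by a symmetric random direction would be correct half of the time, but their measurements show something different. At their largest initialization, three reliable experts and one noisy expert give the correct branch in **0%** of runs. One reliable expert and three adversaries give it in **81.5%**.

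We ask **when signed trust follows the minority, and whether small learning rates prevent it**. The answer depends on the common initial trust $a_0$, although normalization makes the initial model independent of this number.

| Initial trust | Selected branch |
|---|---|
| $a_0\gtrsim\sqrt{\epsilon/\eta}$ | the majority's |
| $\sqrt{\epsilon\eta}\ll a_0\ll\sqrt{\epsilon/\eta}$ | both equally likely, for identical experts |
| $a_0\lesssim\sqrt{\epsilon\eta}$ | the minority's |

We make three contributions:

- global convergence theorems for the majority and minority regimes, for linear rewards and every untied mixture of reliable, noisy, and adversarial experts (Theorem 1);
- a proof that, between these regimes, even a unanimous crowd gives the correct branch no asymptotic advantage (Theorem 2); and
- an identification of the random process that replaces gradient flow there (Theorem 3), with an explicit lower bound on the probability of learning the reversed reward (Corollary 1).

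Section 2 reviews related work, Section 3 derives the trust dynamics, and Section 4 states the results. Section 5 compares them with the reported experiments. The appendices contain the proofs.

## 2 Related Work

Three lines of research are relevant: (i) ranking with signed annotator parameters, (ii) random limits of deterministic dynamics, and (iii) infinite ergodic theory. We know of no earlier work that proves minority selection by signed trust or connects detached normalization to Boole's map.

### 2.1 Ranking with Signed Annotator Parameters

Chen et al. (2013) estimate item scores together with annotator reliability. Jin et al. (2020) use signed annotator coefficients, note the sign ambiguity, and analyze alternating gradient descent. Shejole et al. (2026) analyze an EM procedure for rewards and worker competencies. These algorithms lack the detached normalization and confidence weights of TTP. For TTP itself, Hosseini et al. (2026) compute the expected trust update at a fixed reward and support the majority rule heuristically and experimentally. We analyze the coupled iteration for all time.

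### 2.2 Random Limits of Deterministic Dynamics

Gradient descent behaves stochastically when the objective has an unresolved microscale (Kong and Tao, 2020) or when a chaotic signal is added to it (Lim et al., 2022). Drivas et al. (2020) show that a vanishing random regularization can select a random continuation of an ODE through a singularity. Here the reward loss can be smooth and convex, and no signal is added. The finite step itself regularizes a singularity, to which the limiting path returns infinitely often.

### 2.3 Infinite Ergodic Theory

Boole's map preserves Lebesgue measure and is ergodic (Adler and Weiss, 1973); Thaler (1983) treats a general class of such maps. Thaler (2002) proved an arcsine law for its occupation times, and Sera (2020) proved their functional convergence to Brownian occupation times. These theorems concern a fixed map. Phalempin (2024) studies slow variables driven by an infinite-measure system that does not depend on them. Theorem 3 has feedback in both directions: the orbit drives the reward, and the reward changes the map. Our use of densities with controlled distortion follows the standard-pair method of averaging theory (Dolgopyat, 2005).

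## 3 Joint Reward and Trust Dynamics

### 3.1 Model and Objective

Each of $K$ experts has a distribution of labeled pairs $(\tau,\tau',y)$, with expectation $\mathbb E_k$. Let $\Delta_\theta=R_\theta(\tau)-R_\theta(\tau')$, and let $\sigma$ be the logistic function. From raw trusts $\alpha_k$, TTP forms

$$
c=\max_k|\tanh\alpha_k|,\qquad b_k=\frac{\tanh\alpha_k}{c},\qquad \omega_k=\frac{|b_k|}{\sum_j|b_j|}.
$$

Neither $c$ nor $\omega$ is differentiated. A full-batch step, without the optional cap on trust changes, is

$$
\begin{aligned}
\theta^+&=\theta-\eta\sum_k\omega_kb_k\,\mathbb E_k\big[(\sigma(b_k\Delta_\theta)-y)\nabla\Delta_\theta\big],\\
\alpha_k^+&=\alpha_k-\frac{\epsilon}{c\cosh^2\alpha_k}\,\mathbb E_k\big[(\sigma(b_k\Delta_\theta)-y)\Delta_\theta\big].
\end{aligned}\tag{1}
$$

Here $\epsilon$ is the trust learning rate divided by $K$, and we put $\gamma=\epsilon/\eta$. All raw trusts start at $a_0>0$. We study two settings.

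**Linear setting.** Here $\Delta_\theta=\langle\theta,X\rangle$. Every expert draws its own pairs from the same law, and $\mathbb E XX^\top$ is finite and positive definite. Labels satisfy $\Pr_k(y=1\mid X)=\sigma(\beta_k\langle\theta^*,X\rangle)$, where $\theta^*\ne0$ and $\beta_k\in\{1,0,-1\}$. There are $n_R$ reliable experts ($\beta_k=1$) and $n_A$ adversarial ones ($\beta_k=-1$). Put $\Lambda=\|\mathbb E XX^\top\|/4$.

**Unanimous setting.** All experts have the same distribution, which is arbitrary. This includes one expert with a finite dataset. The reward model is also arbitrary, subject to two conditions. The functions in (2) below are $C^2$, and some orthogonal involution $\iota$ satisfies $\Delta_{\iota\theta}=-\Delta_\theta$. For a network, $\iota$ negates the last layer.

In both settings define

$$
A(\theta)=\mathbb E\log\big(2\cosh\tfrac{\Delta_\theta}{2}\big),\quad
M(\theta)=\mathbb E\big[(y-\tfrac12)\Delta_\theta\big],\quad
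G(\theta)=\mathbb E\big[(\sigma(\Delta_\theta)-\tfrac12)\Delta_\theta\big].\tag{2}
$$

In the linear setting, $M$ uses reliable labels. Thus $M$ is the actual agreement between reward and labels, while $G$ is the agreement that the model predicts. We call a reward *overconfident* if its parameter lies in

$$\mathcal O=\{\theta:|M(\theta)|<G(\theta)\}.$$

By convexity of the log-loss in the logit, $\theta\in\mathcal O$ whenever both $R_\theta$ and $-R_\theta$ predict worse than the zero reward.

### 3.2 Gradient Analysis: Trust Follows Boole's Map

In the unanimous setting all raw trusts share one value $a$, and $b_k=s:=\operatorname{sign}a$. Put

$$F_s=s\nabla M-\nabla A,\qquad \lambda_s=G-sM.$$

Then (1) is exactly

$$
\theta^+=\theta+\eta F_s(\theta),\qquad a^+=a-\frac{\epsilon\,\lambda_s(\theta)}{\sinh a\cosh a}.\tag{3}
$$

On $\mathcal O$ both $\lambda_+$ and $\lambda_-$ are positive, so the trust gradient tries to reduce confidence by shrinking $|a|$. Normalization cancels the effect on the predictions and enlarges the next step. The trust is therefore driven toward zero and thrown across it. In the variable $x=a/\sqrt\epsilon$, the update tends as $\epsilon\to0$ to

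$$
\mathcal B_\theta(x)=x-\frac{\lambda_{\operatorname{sign}x}(\theta)}{x}.\tag{4}
$$

When $M(\theta)=0$, this is Boole's map up to scale. Each crossing reverses every label that the reward is trained on.

## 4 Branch Selection and Its Thresholds

Three questions remain. Which branch is reached at fixed step sizes? Are the resulting thresholds sharp? What happens as the step sizes vanish?

**Majority and minority.** A large initial trust lets the reward adapt before any common crossing. A very small initial trust crosses in the first step and lands too far away to return.

**Theorem 1 (Majority and minority rules).** *In the linear setting, assume $n_R\ne n_A$ and put $\varsigma=\operatorname{sign}(n_R-n_A)$. For every compact set $\mathcal K$ there is $\kappa>0$, depending only on $\mathcal K$, the experts, and the data law, such that the following hold whenever $\theta_0\in\mathcal K$, $\eta\le1/\Lambda$, and $\epsilon\le\kappa\eta$.*

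1. *If $a_0\ge\kappa^{-1}\sqrt{\epsilon/\eta}$, then $(\theta_t,b_t)\to\varsigma(\theta^*,\beta)$.*
2. *If $a_0\le\kappa\sqrt{\epsilon\eta}$ and*
$$
|M|<\frac{|\sqrt{n_R}-\sqrt{n_A}|}{\sqrt{n_R}+\sqrt{n_A}}\;G\quad\text{on }\mathcal K,\tag{5}
$$
*then $(\theta_t,b_t)\to-\varsigma(\theta^*,\beta)$.*

Appendix A gives the proof. Without adversaries, (5) says only that the initial reward is overconfident. In general it is typical of a random initial reward in high dimension. For $X\sim N(0,I_d)$, let $\psi(r)=\mathbb E[X_1\sigma(rX_1)]$, which is increasing. Then

$$
\frac{M(\theta)}{G(\theta)}=\frac{\psi(|\theta^*|)}{\psi(|\theta|)}\cos\angle(\theta,\theta^*).\tag{6}
$$

At fixed norms, this ratio has order $d^{-1/2}$ for a uniformly random direction.

**Remark 1 (Other models).** The first-step reversal does not need linearity. Take any $C^1$ model and finite datasets with $\mathbb E_k[(\sigma(\Delta_{\theta_0})-y)\Delta_{\theta_0}]>0$ for every $k$. As $a_0\to0$, the first step sends every raw trust to $-\infty$. Any fixed number of later steps then converges to ordinary Bradley–Terry training with all labels reversed.

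**The window between the thresholds.** Here the trust crosses zero many times, and the orbit depends sensitively on $a_0$. We therefore take $a_0=\bar a\,\xi$, where $\bar a$ is deterministic and $\xi>0$ has a fixed density. This density may be supported in an arbitrarily short interval. Training remains deterministic.

A *long-run event* is a Borel set of sequences for which membership is unaffected by deleting the first term. Examples are convergence to $\theta^*$ and eventual correlation above $0.5$ with the true reward.

**Theorem 2 (Coin flip).** *In the unanimous setting, let $\theta_0$ be independent of $\xi$ and have an $\iota$-invariant density on $\mathcal O$. Suppose that*

$$
\eta\to0,\qquad\epsilon\le\eta,\qquad\sqrt{\epsilon\eta}\ll\bar a\ll\sqrt{\epsilon/\eta}.
$$

*Then, for every long-run event $\mathcal E$,*

$$
\Pr\big((\theta_t)_t\in\mathcal E\big)-\Pr\big((\iota\theta_t)_t\in\mathcal E\big)\longrightarrow0.
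$$

Appendix B gives the proof. Even when every expert is reliable, neither branch is reached with probability above $\frac12+o(1)$. Hence neither threshold in Theorem 1 can be improved by an unbounded factor.

**The small-step limit.** Measure time by the clock

$$\ell_t=2\eta\sum_{i<t}\lambda_{s_i}(\theta_i).$$

Let $\theta(\ell)$ interpolate the iterates linearly, and let $s(\ell)=s_t$ on $[\ell_t,\ell_{t+1})$. Fix $\theta_0\in\mathcal O$ and any compact neighborhood $\mathcal K\subset\mathcal O$ of it. Redefine $F_\pm$ and $\lambda_\pm$ outside $\mathcal K$ so that they are bounded and Lipschitz and $\inf\lambda_\pm>0$. This does not alter training until it leaves $\mathcal K$. Put

$$
\mu=\frac{\lambda_-}{\lambda_++\lambda_-},\qquad\text{so that }\ \mu=\frac12\Big(1+\frac MG\Big)\ \text{ on }\mathcal K.
$$

For $\zeta\ge0$, define a process $(\Theta,S)$ as follows. Set $S=+1$ until time $(\zeta\xi)^2$, and at that time start an independent Brownian motion $B$ from zero. Give each excursion interval $(g,d)$ of $B$ an independent uniform mark $U\in[0,1]$. Require

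$$
S=\begin{cases}+1,&U\le\mu(\Theta_g),\\-1,&U>\mu(\Theta_g)\end{cases}\ \text{ on }(g,d),\qquad
\frac{d\Theta}{d\ell}=\frac{F_S(\Theta)}{2\lambda_S(\Theta)},\qquad\Theta_0=\theta_0.\tag{7}
$$

A solution is *non-anticipating* if $\Theta_g$ depends only on $\xi$ and the earlier marked excursions. The process $S|B|$ is a skew Brownian motion whose skewness is controlled by $\Theta$. Barlow et al. (2000) study skewness controlled by local time.

**Theorem 3 (Random limit).** *In the unanimous setting, (7) has a unique non-anticipating solution. Suppose that*

$$
\eta\to0,\qquad\gamma\to0,\qquad\bar a\gg\sqrt{\epsilon\eta},\qquad\bar a/\sqrt\gamma\to\zeta\in[0,\infty).
$$

*Then $\big(\theta(\ell),\int_0^\ell s\big)$ converges in law to $\big(\Theta_\ell,\int_0^\ell S\big)$, uniformly on bounded intervals.*

When $\zeta=0$, the limit does not depend on the law of $\xi$. For linear rewards, a sufficiently large jump in trust fixes the branch forever. Lévy's arcsine law then bounds the probability of each outcome.

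**Corollary 1.** *In the linear setting, let all experts be reliable, and choose $\rho$ with $\{|\theta|>\rho\}\subset\mathcal O$. Assume the hypotheses of Theorem 2, together with $\gamma\to0$ and $|\theta_0|>\rho$ almost surely. Then, for each choice of sign,*

$$
\liminf\Pr(\theta_t\to\pm\theta^*)\ \ge\ \frac1\pi\,\mathbb E\arccos\frac{\rho}{|\theta_0|}.
$$

Such a $\rho$ exists because the log-loss is coercive. For standard Gaussian features, (6) allows $\rho=|\theta^*|$. An initial reward at least four times the true scale then leads to $-\theta^*$ with asymptotic probability between 41% and 50%, although all experts are reliable. Appendix C proves Theorem 3 and the corollary.

## 5 Comparison with Reported Experiments

### 5.1 Synthetic Diagnostics

Table 2 of Hosseini et al. (2026) reports these correct-branch percentages against the initial root-mean-square reward gap $r$. The letters R, N, and A denote reliable, noisy, and adversarial experts.

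| Mixture | $r=0$ | $0.5$ | $1.4$ | $6$ |
|---|---|---|---|---|
| 3R1N | 100 | 100 | 13.0 | 0.0 |
| 3R1A | 100 | 98.5 | 34.5 | 16.0 |
| 2R1A1N | 100 | 92.0 | 34.5 | 28.5 |
| 1R3A | 0.5 | 5.0 | 60.5 | 81.5 |

Their settings give $a_0=0.01$ and $\epsilon=0.005/4$. For an initial reward with $M=0$, the first step reverses all trusts exactly when

$$G>a_0\sinh a_0\cosh a_0/\epsilon\approx0.080.$$

For Gaussian gaps, $G=r^2\,\mathbb E\sigma'(rZ)$ with $Z$ standard normal, and this lies between $r^2/4-r^4/16$ and $r^2/4$. Reversal therefore begins at some $r\in(0.56,0.60)$, inside the interval where all four rows cross 50%.

The constant in (5) is $1$, $0.27$, and $0.17$ for the first three rows. This matches the order in which they follow the minority at $r=6$. These are consistency checks on published numbers; we ran no new experiments.

### 5.2 Limitations and Future Directions

Theorem 1 concerns linear rewards and population gradients. We have not computed its constants, so it does not certify the particular runs above. Theorems 2 and 3 allow nonlinear rewards and finite data but require identical experts. The window remains open for heterogeneous crowds, as do the effects of minibatches and the optional step cap. Finally, Theorem 2 equates the probabilities of the two branches without asserting that almost every run settles on one. Corollary 1 gives a lower bound on the probability of settling.

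## 6 Conclusion

A reliable majority does not by itself orient a reward learned with detached, max-normalized trust. Depending on the initial trust, the same algorithm follows the majority, follows the minority, or favors neither branch. Theorem 1 also gives a remedy in the linear setting. Start the raw trusts at a value of order one, and update them slowly relative to the reward. This leaves the initial predictions unchanged and secures the majority's branch without resetting the reward to zero.

## Appendix A: Majority and Minority Rules

Define the *vote* $v(b)=\sum_k\omega_kb_k\beta_k$. In this appendix, $\Delta$ applied to a sequence denotes its one-step increment.

**Lemma 1 (Locking).** *For $r,v_*>0$ there is $\delta_0>0$ with the following property. Suppose that experts of the same type start with equal trust, and that*

$$|\theta_0|\le r,\qquad v(b_0)\ge v_*,\qquad\eta\le1/\Lambda,\qquad\delta:=\gamma/c_0^2\le\delta_0.$$

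*Then $(\theta_t,b_t)\to(\theta^*,\beta)$. If instead $v(b_0)\le-v_*$, the limit is $-(\theta^*,\beta)$.*

*Proof.* The second statement follows from the symmetry $(\theta,\alpha)\mapsto(-\theta,-\alpha)$. Constants $C$ below depend only on $r$, $v_*$, $K$, and the data law.

Experts of the same type keep equal trusts. Let $p$ and $q$ be the values of $\beta_k\alpha_k$ for the two informative types, labeled so that $p_0\ge q_0$. Let $n_p,n_q$ be their counts. If only one informative type occurs, set $q=p$ and $n_q=0$. Let $\nu$ be the noisy experts' trust, or zero if there are none. Write

$$P=\tanh p,\quad Q=\tanh q,\quad m=\nabla A(\theta^*),\quad G(u,\theta)=\langle\nabla A(u\theta),\theta\rangle.$$

Then $m\neq0$ and $M(\theta)=\langle m,\theta\rangle$. The function $G(\cdot,\theta)$ is odd and increasing, strictly so if $\theta\ne0$. With $\tau=\epsilon/c$, the updates are

$$
\Delta p=\tau e_p\operatorname{sech}^2p,\qquad
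\Delta q=\tau e_q\operatorname{sech}^2q,\qquad
\Delta\nu=-\tau\,G(\tanh\nu/c,\theta)\operatorname{sech}^2\nu,
$$

where $e_p=M(\theta)-G(P/c,\theta)$ and $e_q=M(\theta)-G(Q/c,\theta)$. The vote is

$$v=\frac{n_p|P|P+n_q|Q|Q}{c^2\sum_j|b_j|}.\tag{8}$$

In particular, $P_0\ge c_0\sqrt{v_*/K}$.

**Step 1: The reward at frozen trust.** The log-loss $\mathcal L_k(u)=A(u)-\beta_k\langle m,u\rangle$ is nonnegative and strictly convex. It has the minimizer $\beta_k\theta^*$, so it is coercive. The reward update is a gradient step on $\sum_k\omega_k\mathcal L_k(b_k\theta)$.

Some $k$ has $|b_k|=1$ and $\omega_k\ge1/K$. This objective is therefore coercive and strongly convex on bounded sets, uniformly in $b$. It equals $\log2$ at zero and is $\Lambda$-smooth. On bounded sets its gradient is Lipschitz in $b$. Hence its minimizer $\theta^\circ(b)$ is bounded and Lipschitz in $b$.

Stationarity reads $\sum_k\omega_kb_k\nabla A(b_k\theta^\circ)=vm$. Suppose $v>0$. Then $P>0$ and $\theta^\circ\ne0$. Taking the inner product with $\theta^\circ$ gives $M(\theta^\circ)>0$ and

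$$n_pP^2e_p^\circ+n_q|Q|Q\,e_q^\circ\ge0,\tag{9}$$

with equality if $\nu=0$. Here $e^\circ$ denotes a residual evaluated at $\theta^\circ$.

When $p\ge q$, we have $e_q^\circ\ge e_p^\circ$. If $Q\le0$, then $e_q^\circ>0$, and (9) gives $e_p^\circ\ge0$. If $Q>0$, then (9) prevents both residuals from being negative. In either case,

$$e_q^\circ\ge0,\qquad e_p^\circ\ge-K\,\mathbf 1_{\{Q>0\}}\,e_q^\circ.\tag{10}$$

**Step 2: One-step estimates.** Put $Y_i=|\theta_i-\theta^\circ(b_i)|$. We prove by induction that

$$P_i\ge\frac{P_0}{8K+2},\qquad v(b_i)>0,\qquad p_i\ge q_i,\qquad Y_i\le Y_0+1.\tag{11}$$

Assume (11) for $i<t$. For these $i$, the reward is bounded and $\tau_i\le C\eta\delta c_0$. Each raw trust moves by at most $C\tau_i$, so

$$|\Delta b|\le\frac C{c_0}\sum_k|\Delta\tanh\alpha_k|\le C\eta\delta.$$

The variables $p$ and $q$ are updated by the same scalar map, whose derivative between them is $1+O(\delta)$. Their order is therefore preserved for small $\delta$. Similarly, $|\nu|$ is nonincreasing and $\nu$ keeps its sign. Strong convexity gives

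$$Y_{i+1}\le(1-\eta/C)Y_i+C|\Delta b|.\tag{12}$$

This proves the last two parts of (11) at time $t$.

**Step 3: Two almost monotone quantities.** By the mean value theorem, $\Delta P=\tau\chi_pe_p$, where $\chi_p\le1$ is within a factor of two of $\operatorname{sech}^4p$. The same holds for $Q$. If $Q>0$, then $\chi_p\le4\chi_q$. Also $|e-e^\circ|\le CY$ and $\Delta(Q_+)\ge\mathbf 1_{\{Q>0\}}\Delta Q$.

Set $\Psi=P+4KQ_+$. These facts and (10) give

$$\Delta Q\ge-C\tau Y,\qquad\Delta\Psi\ge-C\tau Y.\tag{13}$$

Let $E=\sum_{i<t}\tau_iY_i$. The total variation of a sequence is its net increase plus twice its total decrease. By (13), the variations of $Q$ and $\Psi$ up to time $t$ are at most $C(c_0+c_t+E)$. The same bound follows for $P$, and the variation of $\tanh\nu$ is at most $c_0$. Summing (12) now yields

$$
E\le C\delta c_0\,\eta\sum_{i<t}Y_i\le C\delta c_0\Big(1+\sum_{i<t}|\Delta b|\Big)\le C\delta(c_0+c_t+E).
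$$

For small $\delta$, it follows that $E\le C\delta(c_0+c_t)$.

**Step 4: Closing the induction.** One step changes $P$ by at most $C\delta c_0$, so $P_t\ge c_0/C$. By (13), $Q_t\ge Q_0-CE$, and hence $c_t\le\max(P_t,c_0+CE)$. Together with Step 3, this gives

$$c_t\le CP_t,\qquad E\le C\delta P_t.$$

Thus $(4K+1)P_t\ge\Psi_t\ge P_0-C\delta P_t$, which proves the first part of (11).

If $Q_t\ge0$, then (8) gives $v(b_t)\ge1/C$. If $Q_t<0$, then $P_t=\Psi_t\ge P_0-C\delta P_t$, and so

$$|Q_t|/P_t\le(Q_0)_-/P_0+C\delta.$$

The initial vote gives $n_p-n_q((Q_0)_-/P_0)^2\ge\min(1,v_*)$. Hence again $v(b_t)\ge1/C$. This completes the induction.

**Step 5: Identifying the limit.** Since $c_t\le1$, Step 3 bounds the total variation of $b$ and the sum $\sum_iY_i$. Thus $P$, $Q$, $c$, and $b$ converge, the limiting vote is positive, and $\theta_t\to\theta^\circ(b_\infty)\ne0$. The update of $\nu$ then forces $\nu\to0$.

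Consider the limiting residuals. If $e_p<0$, then $p$ is eventually decreasing and cannot have a finite limit, which contradicts $P>0$. If $e_q>0$, then similarly $q\to+\infty$. In that case $P$ and $Q$ tend to $1$, so $e_p=e_q>0$, which contradicts equality in (9).

Therefore $0\le e_p\le e_q\le0$. Strict monotonicity of $G(\cdot,\theta)$ gives $P=Q=c$ in the limit. Hence $b_\infty=\beta$, and $\theta^\circ(\beta)=\theta^*$. ∎

*Proof of Theorem 1.* Replacing $(\theta^*,\beta)$ by its negative if necessary, assume $n_R>n_A$.

For part 1, the initial vote is at least $1/K$, and $c_0\ge\frac12\min(1,a_0)$. Lemma 1 applies when $\kappa$ is small.

For part 2, put $J=\epsilon/(\sinh a_0\cosh a_0)$. For small $\kappa$ we have $a_0\le1$, and hence

$$J\ge\frac{\epsilon}{2a_0}\ge\frac{\sqrt\gamma}{2\kappa},\qquad\frac{a_0}{J}\le2\kappa^2\eta.$$

After one step, $\alpha_k=-Jg_k$, where $g_k=G(\theta_0)-\beta_kM(\theta_0)-a_0/J$. Write $g_R,g_A$ for its values at $\beta_k=1,-1$. By (5) and compactness, for small $\kappa$,

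$$1/C\le g_k\le C,\qquad n_Rg_R^2-n_Ag_A^2\ge1/C.$$

All trusts are now negative. Concavity of $\tanh$ on $(0,\infty)$ gives $|b_k|/|b_j|\ge\min(1,g_k/g_j)$, so the vote at time 1 is at most $-1/C$. Moreover, $|\theta_1|\le C$ and $c_1\ge\min(1,J)/C$, so $\gamma/c_1^2\le C\kappa$. Apply Lemma 1 from time 1. ∎

## Appendix B: The Coin Flip

For $0<\gamma\le1$, put $g_\gamma(z)=2\sqrt\gamma/\sinh(2\sqrt\gamma z)$, and put $g_0(z)=1/z$.

**Lemma 2 (Distortion).** *Let $\lambda>0$ and $f(z)=z-\eta\lambda g_\gamma(z)$. Then $f$ maps each open half-line diffeomorphically onto $\mathbb R$, with $f'>1$. Let $L\ge4\sqrt\gamma+(\eta\lambda)^{-1/2}$. If a positive density on one half-line has an $L$-Lipschitz logarithm, then so does its image density on $\mathbb R$.*

*Proof.* The first statement follows because $g_\gamma$ is odd and decreases from $\infty$ to $0$ on $(0,\infty)$. With $u=2\sqrt\gamma|z|$, differentiation gives

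$$|g_\gamma'|\ge g_\gamma^2,\qquad|g_\gamma''/g_\gamma'|\le4\sqrt\gamma\coth u\le4\sqrt\gamma+2|g_\gamma|.$$

The resulting bounds also hold for $\gamma=0$. The first implies $f'\ge\max(1,2\sqrt{\eta\lambda}\,|g_\gamma|)$, so the second implies $|f''|/f'\le L(f'-1)$. The logarithmic derivative of the image density is therefore bounded by $(L+|f''|/f')/f'\le L$. ∎

The next lemma is a standard consequence of bounded distortion.

**Lemma 3 (Ergodicity).** *For $\theta\in\mathcal O$, every bounded measurable function that is almost everywhere invariant under $\mathcal B_\theta$ is almost everywhere constant.*

*Proof.* Let $I=\{x:x^2\le\max\lambda_\pm\}$. A step that preserves the sign reduces $x^2$ by at least $\min\lambda_\pm$. Every orbit avoiding zero therefore changes sign infinitely often. Just before each change, it lies in $I$ and $\mathcal B_\theta'>2$.

Pull $I$ back along the orbit of $x$ from these times. We obtain intervals that contain $x$ and shrink to it. Lemma 2, with $\gamma=0$ and $\eta=1$, shows that they map onto $I$ with uniformly bounded distortion. Taking $x$ to be a Lebesgue density point, we see that any invariant set of positive measure contains almost all of $I$. An invariant set and its complement cannot both do so. ∎

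*Proof of Theorem 2.* Index the parameters by $n$. It suffices to prove the conclusion along a further subsequence of any subsequence.

Let $V_n(\theta,x)$ be the difference of the indicators of the two events, for the run started at $(\theta,a)=(\theta,\sqrt\epsilon\,x)$. Set it to zero if the run hits $a=0$. Let $T_n$ be the update (3) in these coordinates. Then

$$V_n\circ T_n=V_n,\qquad V_n(\iota\theta,-x)=-V_n(\theta,x).$$

**Step 1: Weak limits do not depend on trust.** Pass to a weak-$*$ limit $V$ in $L^\infty(\mathcal O\times\mathbb R)$. Away from $x=0$, the maps $T_n$ converge locally in $C^1$ to $T(\theta,x)=(\theta,\mathcal B_\theta(x))$. The latter is a diffeomorphism on each side of $x=0$.

Let $\varphi$ be a continuous density with compact support on one side. Its images under $T_n$ converge in $L^1$ to its image under $T$. Passing to the limit in $\int V_n\varphi=\int(V_n\circ T_n)\varphi$ shows that $V=V\circ T$ almost everywhere. By Lemma 3, $V=V(\theta)$. Also $V(\iota\theta)=-V(\theta)$, so $\mathbb EV(\theta_0)=0$.

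Put $W=\bar a/\sqrt\epsilon$. The window assumption says that $\eta W^2\to0$ and $\eta W^{-2}\to0$. We will show that

$$\mathbb EV_n(\theta_0,W\xi)\longrightarrow\mathbb EV(\theta_0)\tag{14}$$

for any fixed joint density of $(\theta_0,\xi)$ on $\mathcal O\times\mathbb R$. If $W$ has a finite positive limit, (14) follows from weak-$*$ convergence and continuity of dilation in $L^1$.

**Step 2: The case $W\to\infty$.** By approximation in $L^1$, assume that the joint density is continuous and compactly supported in $\mathcal O\times(0,\infty)$. The negative side is treated identically. Put $u=x^2$. Then $(\theta_0,u_0)$ has density $W^{-2}\varrho(\theta,u/W^2)$, where $\varrho$ is fixed, continuous, and compactly supported. Let $\varrho_0$ be its $\theta$-marginal.

Fix a large level $D$, and let $N$ be the first time that $u\le D$. Before time $N$ the sign is positive, and

$$
u^+=u-2\lambda_+\chi+\frac{\lambda_+^2\chi^2}{u},\qquad\chi=\frac{2\sqrt{\epsilon u}}{\sinh(2\sqrt{\epsilon u})}.
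$$

For $D\le u\le CW^2$, we have $\chi=1+o(1)$ and $\partial u^+/\partial u=1+O(\epsilon+u^{-2})$. Each step reduces $u$ by at least a positive constant. Thus $N=O(W^2)$, and uniformly

$$\theta_N=\theta_0+o(1),\qquad u_0=2N\lambda_+(\theta_N)+o(W^2).$$

The Jacobian matrix of the update is triangular. Since $\eta N\to0$ and $\sum_{i<N}u_i^{-2}\le C/D$, its determinant over these $N$ steps is $1+O(1/D)+o(1)$.

Now fix $(\theta,u)$ with $\varrho_0(\theta)>0$ and $D-2\lambda_+(\theta)+C/D<u<D$. For large $n$, iterate backward along the positive branch for up to a large constant times $W^2$ steps. This is possible because $\theta\mapsto\theta+\eta F_+(\theta)$ is locally invertible and its total displacement is $o(1)$. All these preimages lie above level $D$, so the $j$th has $N=j$.

Summing over $j$, the density of $(\theta_N,u_N)$ at $(\theta,u)$ is at least

$$
\Big(1-\frac CD-o(1)\Big)\sum_j\frac1{W^2}\,\varrho\Big(\theta+o(1),\ \frac{2j\lambda_+(\theta)}{W^2}+o(1)\Big).
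$$

This Riemann sum tends to $(1-C/D)\varrho_0(\theta)/(2\lambda_+(\theta))$. By Fatou's lemma, the law of $(\theta_N,u_N)$ is within $C/D+o(1)$ in total variation of the probability density

$$\frac{\varrho_0(\theta)}{2\lambda_+(\theta)}\,\mathbf 1\{D-2\lambda_+(\theta)<u<D\}.$$

This density is independent of $n$ and has marginal $\varrho_0$. Since $V_n$ is constant along orbits, weak-$*$ convergence gives (14) up to an error $C/D$. Let $D\to\infty$.

**Step 3: The case $W\to0$.** The map $(\theta_0,\xi)\mapsto(\theta_1,Wx_1)$ converges locally in $C^1$ to

$$(\theta_0,\xi)\mapsto\big(\theta_0,\,-\lambda_{\operatorname{sign}\xi}(\theta_0)/\xi\big).$$

Hence the law of $(\theta_1,Wx_1)$ converges in total variation to a fixed density with the same $\theta$-marginal. Apply Step 2 from time 1, with scale $1/W$. ∎

## Appendix C: The Random Limit

We use two classical facts (Revuz and Yor, 1999, Chapters III and XII). First, the square roots of the Brownian excursion lengths, indexed by suitably normalized local time, form a Poisson point process with intensity $h^{-2}dh$ per unit local time. Second, Brownian motion started at zero has no zero in $[T,T']$ with probability $\frac2\pi\arcsin\sqrt{T/T'}$.

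*Proof of Theorem 3.* Put $z=a/\sqrt\gamma$, so that

$$z^+=z-\eta\lambda_s(\theta)g_\gamma(z).$$

Fix a clock horizon $T$. We treat $\int s$ as an extra coordinate of $\theta$, with velocity $s$. The interpolated paths are then uniformly Lipschitz, so their laws are tight.

**Step 1: Conditioning on signs.** Pass to a subsequence on which $W=\bar a/\sqrt\epsilon$ converges in $[0,\infty]$. If $W\to0$, start at time 1, as in Step 3 of Appendix B. Up to a vanishing error in total variation, this replaces $W$ by $1/W$. The initial sign is then negative, but $\zeta=0$ and the initial value of $z$ still tends to zero. The initial sign will therefore not affect the limit.

We may thus assume that $W$ is bounded below. By approximation in total variation, we may also assume that $\xi$ has a positive density on its half-line with Lipschitz logarithm. The log-density of $z_0=\sqrt\eta\,W\xi$ is then $C\eta^{-1/2}$-Lipschitz.

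A sign word $w=(s_0,\dots,s_{t-1})$ determines $\theta_0,\dots,\theta_t$ and $\ell_t$. On the event $w$, with $t\geq1$, the map $z_0\mapsto z_t$ is a composition of expanding branches from Lemma 2, and it is onto $\mathbb R$. Let $\pi_w$ be the subprobability density of $z_t$ on this event. Lemma 2 gives

$$\operatorname{Lip}(\log\pi_w)\le C\eta^{-1/2}\quad\text{for every }w.\tag{15}$$

**Step 2: Small jumps take little time.** A sign change at time $t$ requires $z_t^2<\eta\lambda_{s_t}$. Define its *height* as $h=\eta\lambda_{s_t}/|z_t|$. Then

$$h^2\ge\eta/C,\qquad h-C\sqrt\eta\le|z_{t+1}|\le h.$$

At a step that preserves the sign,

$$z^2-(z^+)^2=\eta\lambda_sg_\gamma(z)(z+z^+).$$

On bounded sets, $zg_\gamma(z)\to1$ uniformly. The decrease in $z^2$ is therefore at least $(1-o(1))\eta\lambda_s$, and away from zero it is $(2+o(1))\eta\lambda_s$. Uniformly for bounded $h$, the following interval of constant sign has clock length $h^2+o(1)$, and at most $Ch^2$. Likewise, the initial interval has length $z_0^2+o(1)$. A sign change at time zero has height tending to zero in probability and can be ignored.

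By (15), $\pi_w$ is comparable to $\pi_w(0)$ on the region where a sign change can occur. The height therefore has subprobability density at most $C\eta\pi_w(0)h^{-2}$ on $w$. On $[1,2]$, this density is at least $\eta\pi_w(0)/C$.

At most $2T+1$ changes with height in $[1,2]$ occur by clock time $T$. Summing the lower bound over all words with $\ell_t\le T$ gives $\sum_w\eta\pi_w(0)\le C$. The upper bound now yields, for every interval $I\subset(0,\infty)$,

$$
\mathbb E\,\#\{\text{changes by clock time }T\text{ with height in }I\}\le C\int_I\frac{dh}{h^2}.\tag{16}
$$

In particular, the intervals following changes of height at most $\delta\le1$ have expected total length at most $C\delta$. This constant does not depend on $\delta$.

**Step 3: Large jumps are asymptotically independent of the past.** Fix $\delta$, and call a change of height above $\delta$ a *launch*. For small $\eta$ and a given word $w$, a launch occurs at time $t$ exactly when

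$$z_t\in I_w:=\big(-\eta\lambda_-(\theta_t)/\delta,\ \eta\lambda_+(\theta_t)/\delta\big).$$

By (15), $\pi_w=(1+o(1))\pi_w(0)$ on $I_w$, uniformly in $w$. If $z_t$ is uniform on $I_w$, then $\Pr(h>x)=\delta/x$ for $x\ge\delta$. Independently of $h$, the new sign is positive with probability $\mu(\theta_t)$.

Using auxiliary randomness, give each launch a mark $U$. Draw it uniformly from $[0,\mu(\theta_t)]$ if the new sign is positive, and from $(\mu(\theta_t),1]$ otherwise. Let $\Pi$ be the product of the above law of $h$ and the uniform law on $[0,1]$. Conditionally on $w$ and $z_t\in I_w$, the law of $(h,U)$ is within $o(1)$ of $\Pi$ in total variation.

At most $2T/\delta^2+1$ launches occur by clock time $T$. Let $(h_j,U_j)$ belong to the $j$th launch. Let $\mathcal P_j$ record $z_0$, the earlier pairs $(h_i,U_i)$, and the clock times and reward parameters at the first $j$ launches. If there is no $j$th launch by time $T$, record this in $\mathcal P_j$ and draw $(h_j,U_j)$ afresh from $\Pi$.

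All branches are expanding. On $w\cap\{z_t\in I_w\}$, every earlier $z_i$ is therefore within $|I_w|=O(\eta)$ of its value on the unique reference orbit with word $w$ and $z_t=0$. Hence $w$ determines all earlier heights up to $O(\sqrt\eta)$. By (16), with probability tending to one, no height lies that close to $\delta$.

Outside this exceptional event, $w$ determines the number of launches preceding a launch at time $t$. Together with the earlier auxiliary variables, it also determines $\mathcal P_j$ up to $o(1)$. Sum the conditional estimate for $(h,U)$ over the words with $\ell_t\le T$ whose reference orbit has $j-1$ earlier launches. The exceptional event contributes $o(1)$, because the number of launches is bounded. For bounded Lipschitz functions $\varphi_1,\varphi_2$, we obtain

$$
\mathbb E[\varphi_1(\mathcal P_j)\varphi_2(h_j,U_j)]=\mathbb E[\varphi_1(\mathcal P_j)]\int\varphi_2\,d\Pi+o(1).
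$$

Take any joint subsequential limit of the path and these records. It has three properties.

1. Each $(h_j,U_j)$ has law $\Pi$ and is independent of $\mathcal P_j$.
2. The path follows the ODE in (7) with positive sign until time $(\zeta\xi)^2$. After launch $j$, it follows that ODE for duration $h_j^2$, with positive sign exactly when $U_j$ is at most the value of $\mu$ at the launch.
3. The remaining gaps in $[0,T]$ have total length $\Sigma$, where $\mathbb E\Sigma\le C\delta$.

The sign rule passes to the limit because, by the first property, equality with $\mu$ has probability zero. The third property follows from Step 2 and Fatou's lemma.

**Step 4: Removing the gaps.** Define the *$\delta$-skeleton* by concatenating the segments in property 2 without gaps. It uses the same pairs $(h_j,U_j)$ but evaluates $\mu$ at its own position. Its law does not depend on the subsequence. We claim that every uniformly Lipschitz path with properties 1–3 satisfies

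$$\mathbb E\sup_{[0,T]}|\text{path}-\text{skeleton}|\le C\delta.\tag{17}$$

Delete the gaps from the path's time axis. Let $D(u)$ be the largest distance between the two paths up to reduced time $u$, stopped when the original time reaches $T$. Let $\mathcal M_u$ be the event that their signs differ at $u$, before this stopping time. Boundedness and Lipschitz continuity of the vector fields give

$$D(u)\le C\Sigma+C\int_0^uD(v)\,dv+C\int_0^u\mathbf 1_{\mathcal M_v}\,dv.$$

Whether $v$ lies in segment $j$ before the stopping time is determined by $\mathcal P_j$ and $h_j$. So are both positions at the start of that segment. Since $U_j$ is independent of these variables and $\mu$ is Lipschitz, $\Pr(\mathcal M_v)\le C\,\mathbb ED(v)$. Gronwall's inequality gives $\mathbb ED(T)\le C\delta$. Restoring the gaps shifts time by at most $\Sigma$, which proves (17).

**Step 5: Identification with Brownian excursions.** Build all the skeletons from the marked excursions of one Brownian motion, retaining those longer than $\delta^2$. By the Poisson description, each retained pair $(h,U)$ has law $\Pi$ and is independent of the earlier excursions.

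The first excursion longer than $T$ arrives after expected local time $\sqrt T$. Up to that time, the discarded excursions have expected total length

$$\sqrt T\int_0^\delta h^2\,\frac{dh}{h^2}=\delta\sqrt T.$$

Consequently, (17) applies to every finer skeleton and to every non-anticipating solution of (7). The skeletons are therefore Cauchy in expected uniform distance, and there is at most one such solution.

Their limit $\Theta$ is non-anticipating. On each fixed excursion, the skeleton signs converge in probability, since $U\ne\mu(\Theta_g)$ almost surely. Passing to the limit in the integral equation shows that $\Theta$ solves (7).

Finally, (17) places both the law of this solution and every subsequential limit of the training paths within Wasserstein distance $C\delta$ of the same skeleton law. Let $\delta\to0$. ∎

*Proof of Corollary 1.* Fix $\theta_0$ and put $r=|\theta_0|$. Choose $0<T<r^2-\rho^2$ and $T'>r^2$.

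**Step 1: A large launch.** In the linear setting, $F_s$ is bounded and $\langle\theta,F_s\rangle=-\lambda_s$. Hence

$$|\theta^+|^2=|\theta|^2-2\eta\lambda_s+\eta^2|F_s|^2.\tag{18}$$

Up to clock time $T$, it follows that $|\theta_t|^2=r^2-\ell_t+O(\eta)$. The path therefore stays in a compact annulus inside $\mathcal O$, and the preceding proof applies with $\zeta=0$.

In a subsequential limit, launch $j$ occurs within $\Sigma$ of $\sum_{i<j}h_i^2$. The same holds for the Brownian excursions longer than $\delta^2$. Letting $\delta\to0$ and using continuity of the arcsine law gives

$$
\liminf\Pr\big(\text{some launch has }\ell_t\le T\text{ and }\ell_t+h^2>T'\big)\ge\frac2\pi\arcsin\sqrt{T/T'}.
$$

**Step 2: Such a launch is the last sign change.** Consider

$$H=\gamma^{-1}\sinh^2a-|\theta|^2,$$

an analogue of the balancing invariant of Du et al. (2018). Just after the launch, $H\ge T'-r^2-o(1)$. Convexity of $\sinh^2$ and (3) give $\sinh^2a^+\ge\sinh^2a-2\epsilon\lambda_s$. Together with (18), this yields

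$$H^+\ge H-\eta^2|F_s|^2.$$

While the sign is fixed, $\theta$ performs gradient descent on the nonnegative, coercive, $\Lambda$-smooth function $A-sM$. It therefore stays bounded, and the descent inequality gives $\sum\eta^2|F_s|^2=O(\eta)$. For small $\eta$, we conclude that $\sinh^2a\ge\gamma(T'-r^2)/2$ for as long as the sign is fixed.

Another sign change would require

$$C\gamma\eta\ge\epsilon\lambda_s\ge a\sinh a\cosh a\ge\sinh^2a,$$

which is impossible for small $\eta$. Thus the sign stays fixed, and $\theta_t\to s\theta^*$.

**Step 3: Dividing the probability.** Let $T\uparrow r^2-\rho^2$ and $T'\downarrow r^2$, and integrate over $\theta_0$ using Fatou's lemma. The probabilities of converging to $\theta^*$ and to $-\theta^*$ have a sum whose lower limit is at least $\frac2\pi\mathbb E\arccos(\rho/|\theta_0|)$. By Theorem 2, their difference tends to zero. ∎
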